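# Approximating Rule Strengths in Expert Systems: Tight Bounds for MIN/MAX Inference Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Valtorta proved that it is NP-Hard to choose the strengths of a shallow rule base so that it reproduces all of a given set of tests. This paper asks how many tests can be reproduced in polynomial time, and how accurately, when correct strengths are known to exist.

For MIN/MAX inference trees with one strength on each of $n$ inputs, a simple algorithm satisfies a fraction $1/n$ of the tests. For every $\delta>0$, satisfying a fraction $n^{-1+\delta}$ is shown to be NP-Hard. This holds at depth three with a bounded number of premises per rule, and at bounded depth with two premises per rule, the bounds depending on $\delta$. It holds even when estimates within any fixed $\varepsilon\in(0,1/2]$ of correct strengths are supplied.

If a fixed output error $\tau\in(0,\varepsilon)$ is tolerated, the best constant fraction attainable on these trees is exactly $1/\lceil\varepsilon/\tau\rceil$, unless P = NP. The estimates themselves have error at most $\varepsilon$, and reaching mean error $\varepsilon-n^{-1+\delta}$ is NP-Hard.

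The hardness results also hold with probabilistic sum in place of MAX, for input estimates equal to $\varepsilon$. For a single probabilistic sum, exactly satisfying any inverse polynomial fraction of the tests is NP-Hard.

## CHAPTER ONE: INTRODUCTION

### The problem in practice

A knowledge engineer usually obtains the rules of an expert system from an expert and then tunes their strengths on solved cases, called tests. Valtorta [1987] formalized this task. He proved that synthesizing strengths from tests is NP-Hard for shallow trees with two premises per rule, whether evidence is merged by MAX or by probabilistic sum (his Theorems 5.1–5.3). For MAX, he also proved that the task stays hard when the expert's estimates are arbitrarily good (his Theorem 9.4).

These theorems concern strengths that handle every test exactly. An engineer would often accept strengths that handle most tests, or that come close on most tests, or that merely have smaller average error than the expert's. We determine how far such goals can be met in the worst case.

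### Earlier work

The thesis also shows that it is hard to approximate the correct strengths themselves (Theorem 8.1), and to improve one test without worsening another (Theorem 9.5). This line was continued in [Valtorta, 1989; 1991]. Valtorta and Loveland [1992] treat belief networks, and show that intractability persists when agreement is required on only a certain percentage of the cases. I know of no earlier matching upper and lower bounds for MIN/MAX rule bases.

The closest techniques come from learning theory. Pitt and Valiant [1988] encoded graph coloring in the problem of fitting a DNF formula. Alekhnovich et al. [2008] amplified such encodings by products, starting from the hardness of approximate coloring. Both ideas are used in Theorem 3.1.

Khot and Saket [2008] proved that, given examples consistent with a two-term DNF, it is NP-Hard to find a DNF with a constant number of terms that fits a fraction $1/2+\gamma$ of them, for any constant $\gamma>0$. This essentially gives the special case of our results with MAX integrators, Boolean tests and a constant gap. The reduction from Label Cover in Theorem 3.2 follows their general approach. For the different problem in which the formula may be chosen freely, see [ten Cate, 2026].

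The constructions below have an additional property. On a no-instance, whatever the strengths, the output of the tree is almost independent of the desired output, which ranges over an interval. In Theorem 3.1 the remaining dependence is nearly as small as $1/n$.

### Summary of results

The main result is Theorem 4.1. Figure 1.1 compares it with the algorithms of Chapter Five.

| Goal | Polynomial time | NP-Hard |
|---|---|---|
| fraction of tests satisfied exactly | $1/n$ | $n^{-1+\delta}$ |
| fraction of tests with error at most $\tau$ | $1/\lceil\varepsilon/\tau\rceil$ | $1/\lceil\varepsilon/\tau\rceil+n^{-1+\delta}$ |
| mean absolute error | $\varepsilon$ | $\varepsilon-n^{-1+\delta}$ |

*Figure 1.1. MIN/MAX trees with strengths on their $n$ inputs, when correct strengths exist within $\varepsilon$ of the estimates. Here $0<\tau<\varepsilon\le1/2$ and $\delta>0$ are constants.*

(R1) The lower bounds in the figure hold at depth three with MIN fan-in $O(1/\delta)$, and at depth $O(\log(1/\delta))$ with MIN fan-in two.

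(R2) With depth three and MIN fan-in two together, they hold with $n^{-1/2+\delta}$ in place of $n^{-1+\delta}$.

(R3) On the tree used by Valtorta, one MIN box above two MAX boxes, they hold with any positive constant in place of $n^{-1+\delta}$.

(R4) The lower bounds (R1)–(R3) also hold for probabilistic sum, with input estimates equal to $\varepsilon$. For a single probabilistic sum, exactly satisfying a fraction $n^{-c}$ is NP-Hard for every constant $c>0$.

### Organization of the paper

Chapter Two gives the model and the published results that we use. Chapter Three contains the two main constructions. Chapter Four turns them into hardness theorems. Chapter Five presents the algorithms, and Chapter Six lists open problems.

## CHAPTER TWO: MODELING

### Inference trees

An *inference tree* is a rooted tree of boxes whose lines carry numbers in $[0,1]$. MIN boxes combine the premises of a rule. *Integrators* merge rules with the same conclusion. Either all integrators are MAX, or all are the probabilistic sum

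$$\mathrm{p{+}}(z_1,\dots,z_m)=1-\prod_i(1-z_i).$$

Both integrators are monotone, are unaffected by inputs equal to $0$, and return a value between the largest input and the sum of the inputs.

An *attenuator* multiplies the value on a line by a number in $[0,1]$, its *attenuation* or strength. Every input line has an attenuator, which represents a rule with one premise. Other lines may have attenuators too. The number of input lines, or *leaves*, is $n$. The *depth* is the largest number of boxes on a path.

For an assignment $a$ of attenuations and an input $x\in[0,1]^n$, the output is written $F_a(x)$. A *test* is a rational pair $(x,y)$. Its *error* is $|F_a(x)-y|$, and it is *satisfied* if the error is zero. An assignment is *correct* if it satisfies all tests. Tests are counted with multiplicity.

### Synthesis and refinement

Problem name. Approximate Refinement (AR).

Problem instance. An inference tree, a list of tests, an estimate for each attenuation, and a radius $\varepsilon$. The instance is *good* if some correct assignment is within $\varepsilon$ of the estimates in every coordinate.

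Question. Given a good instance, find an assignment that reaches a prescribed level for one of the three goals in Figure 1.1.

In the synthesis problem there are no estimates, and only the existence of a correct assignment is promised. Lower bounds for AR therefore apply to synthesis. When only leaves have attenuators, synthesis is the case of AR in which $\varepsilon$ and all estimates equal $1/2$.

### Known hard problems

**Fact 2.1** [Feige and Kilian, 1998; derandomized by Zuckerman, 2007]. For every $\gamma\in(0,1/2)$, it is NP-Hard to distinguish $N$-vertex graphs that can be colored with at most $N^\gamma$ colors from those in which every independent set has at most $N^\gamma$ vertices.

A *Label Cover* instance is a simple bipartite graph with sides $U$ and $W$, finite alphabets $A$ and $B$, and a map $\pi_{uw}:A\to B$ for each edge. A labeling gives each $u\in U$ a label in $A$ and each $w\in W$ a label in $B$. It satisfies the edge $uw$ if $\pi_{uw}$ maps the label of $u$ to that of $w$.

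**Fact 2.2** [Arora et al., 1998; Raz, 1998; for regularity, Feige, 1998]. For every $s>0$, there are alphabets of constant size for which it is NP-Hard to distinguish Label Cover instances where all edges can be satisfied from those where at most a fraction $s$ can. All vertices of $W$ may be assumed to have the same degree.

## CHAPTER THREE: THE INCOMPLETE CASE

### Introduction

Throughout this chapter, $0\le l<h\le1$ are fixed rationals. If the integrators are probabilistic sums, we require $l=0$.

**Definition 3.1.** A *family* consists of a tree, a finite set $\Omega$ of *patterns*, and an input $x(\omega,\lambda)$ for each $\omega\in\Omega$ and $\lambda\in[l,h]$.

The family is *solvable* if some assignment, with leaf attenuations in $\{l,h\}$ and all other attenuations equal to $1$, gives $F_a(x(\omega,\lambda))=\lambda$ for all $\omega$ and $\lambda$.

The *spread* of a pattern under an assignment $a$ is

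$$D_a(\omega)=\sup_\lambda F_a(x(\omega,\lambda))-\inf_\lambda F_a(x(\omega,\lambda)).$$

The family is *$\beta$-blind* if, for every assignment $a$ of real attenuations in $[0,1]$, the average of $D_a$ over $\Omega$ is at most $\beta$.

In our families each coordinate of $x(\omega,\lambda)$ is $0$, $1$ or $\lambda/h$, so a family can be listed explicitly. The theorems of this chapter hold whichever non-input lines carry attenuators.

**Lemma 3.1.** Suppose that at most $m$ inputs of an integrator vary, where $m\ge1$, and that each of them stays in $[0,\theta]$. Suppose that $Z$ of the fixed inputs are at least $\theta$. Then the output varies by at most $m/(Z+1)$.

**Proof.** A MAX is constant if $Z\ge1$, and varies by at most $1$ otherwise. A probabilistic sum varies by at most $m\theta(1-\theta)^Z$. The number $(Z+1)\theta(1-\theta)^Z$ is a binomial probability, so it is at most $1$.

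(End of proof.)

### Trees of depth three

The tree will consist of many identical blocks. One block receives an input that encodes $\lambda$, and the others receive inputs called guards. A proper coloring of a graph gives an assignment under which the first block transmits $\lambda$ and the others stay low. If the graph has only small independent sets, a block that can transmit $\lambda$ also responds to some guard. The responses of the other blocks then hide $\lambda$.

**Theorem 3.1.** Fix an integer $K\ge1$ and $\delta>0$. It is NP-Hard to distinguish solvable families from $n^{-K/(K+1)+\delta}$-blind families, on trees of depth three whose MIN boxes have fan-in $2K$.

**Proof.** Let $t\ge5$ be an integer constant, chosen at the end. Take a graph $(V,E)$ on $N$ vertices from Fact 2.1, with $\gamma=1/t$. We may assume that $N$ is large and that $E$ is not empty. Orient each edge arbitrarily. Put

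$$k=\lfloor N^{1/t}\rfloor,\qquad C=\{1,\dots,k\}^{K\times t},$$

so that $|C|\le N^K$. Let $R$ be a prime with $N^{tK}\le R\le2N^{tK}$.

*The tree.* The root is an integrator with one incoming line $(s,c)$ for each $s\in\mathbb Z_R$ and $c\in C$. This line comes from a MIN box over $2K$ integrators $(s,c,i,b)$, where $1\le i\le K$ and $b\in\{0,1\}$. Each of these integrators has one leaf $(s,c,i,b,w)$ for every $w\in V^t$. Hence

$$N\le n\le4K\,N^{(K+1)t+K}.\tag{1}$$

The part of the tree with first index $s$ is *block $s$*. The *value of line $(s,c)$* means the value that enters the root, after any attenuation.

*Probes and guards.* We use two kinds of input for a block. Neither depends on $c$.

- A *probe* is given by a matrix $v\in V^{K\times t}$ with rows $v_1,\dots,v_K$. Leaf $(s,c,i,b,w)$ receives $1$ if $w=v_i$, and $0$ otherwise.
- A *guard* is given by a position $(i,j)$ of such a matrix and an oriented edge $(u_0,u_1)$. Leaf $(s,c,i,b,w)$ receives $1$ if $w_j=u_b$, and $0$ otherwise. All leaves $(s,c,i',b,w)$ with $i'\ne i$ receive $1$.

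There are $M=Kt|E|$ guards, numbered from $0$ to $M-1$. For large $N$ we have $M\le R$.

*The patterns.* A pattern is $\omega=(r,v,p,q)$, where $r,p,q\in\mathbb Z_R$ and $v$ is a probe. In the input $x(\omega,\lambda)$, block $r$ receives probe $v$ multiplied by $\lambda/h$. Every other block $s$ receives the guard numbered

$$\big((ps+q)\bmod R\big)\bmod M.$$

There are $R^3N^{tK}$ patterns, so the construction takes polynomial time.

Since $R$ is prime, uniform $p$ and $q$ make the guards of different blocks pairwise independent. Each block $s\ne r$ receives each guard with probability at least $\lfloor R/M\rfloor/R\ge1/(2M)$.

**(A) If the graph has a proper $k$-coloring $\chi$, the family is solvable.**

Give leaf $(s,c,i,b,w)$ attenuation $h$ if $\chi(w_j)=c_{ij}$ for all $j$, and attenuation $l$ otherwise.

In block $r$, each lower integrator has at most one nonzero input. The line with $c=(\chi(v_{ij}))_{ij}$ has value $\lambda$. Every other line of that block has value at most $l$.

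Now consider a line $(s,c)$ whose block receives the guard with position $(i,j)$ and edge $(u_0,u_1)$. For some $b$ we have $\chi(u_b)\ne c_{ij}$. Under integrator $(s,c,i,b)$, all leaves with nonzero input then have attenuation $l$. So the line has value at most $l$. For probabilistic sum this step uses $l=0$.

The root thus receives one value $\lambda$, and otherwise values at most $l\le\lambda$. It outputs $\lambda$ for either integrator.

**(B) If every independent set has at most $k$ vertices, the family is blind.**

Fix any assignment $a$. Let $\theta_s$ be the largest value of a line of block $s$, taken over all its lines and all guards. Choose a guard $g_s$ that attains it. Call a probe *strong for $s$* if it gives some line of block $s$ a value greater than $\theta_s$.

**Lemma 3.2.** At most $N^{2K}$ probes are strong for $s$.

**Proof.** Let $S_c$ be the set of probes that give line $(s,c)$ a value greater than $\theta_s$. Suppose that $v,v'\in S_c$ and that $(v_{ij},v'_{ij})$ is an oriented edge. Apply the guard with position $(i,j)$ and this edge.

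Integrator $(s,c,i,1)$ then receives, leaf by leaf, at least what it receives under $v'$. Each of the other $2K-1$ integrators receives at least what it receives under $v$. The value of line $(s,c)$ is the minimum of fixed nonnegative multiples of the outputs of these $2K$ integrators. By monotonicity, each multiple exceeds $\theta_s$. This contradicts the definition of $\theta_s$.

Therefore, for each position $(i,j)$, the entries $v_{ij}$ with $v\in S_c$ form an independent set. It follows that $|S_c|\le k^{tK}\le N^K$. Summing over $c\in C$ gives the claim.

(End of proof of lemma.)

Order the blocks by nonincreasing $\theta_s$. For a pattern, let $Z$ count the blocks $s$ that precede $r$ and receive their guard $g_s$. Each such block sends the root a value that is at least $\theta_r$ and does not depend on $\lambda$.

Only the lines of block $r$ depend on $\lambda$, and there are at most $N^K$ of them. If $v$ is not strong for $r$, they stay in $[0,\theta_r]$, since $\lambda/h\le1$. Lemmas 3.1 and 3.2 therefore give, for a uniformly random pattern,

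$$\mathbb E\,D_a\le N^{2K-tK}+N^K\,\mathbb E\frac1{Z+1}.\tag{2}$$

Fix an $r$ with $j\ge1$ predecessors. Then $Z$ is a sum of $j$ pairwise independent indicators. Its mean $\mu$ is at least $j/(2M)$, and its variance is at most $\mu$. Chebyshev's inequality gives $\Pr[Z<\mu/2]\le4/\mu$. Hence

$$\mathbb E\Big[\frac1{Z+1}\,\Big|\,r\Big]\le\frac4\mu+\frac2\mu\le\frac{12M}{j}.$$

Averaging over $r$, and using the bound $1$ for the first block, we get

$$\mathbb E\frac1{Z+1}\le\frac{1+12M(1+\ln R)}{R}=O\big(N^{2-tK}\log N\big).$$

Since $K+2<4K$, inequality (2) yields $\mathbb E\,D_a=O(N^{-(t-4)K})$. By (1),

$$\mathbb E\,D_a=O(n^{-\kappa}),\qquad\text{where }\ \kappa=\frac{(t-4)K}{(K+1)t+K}.$$

The implied constant depends only on $K$ and $t$. Choose $t$ so that $\kappa>K/(K+1)-\delta$. For large $N$, the family is then $n^{-K/(K+1)+\delta}$-blind.

(End of proof.)

**Remark 3.1.** Each MIN box may be replaced by a balanced tree of two-input MIN boxes, separated by one-input integrators. Any new attenuators can be moved down to the $2K$ original lines, because $a\min(y,z)=\min(ay,az)$. Theorem 3.1 therefore also holds with MIN fan-in two and depth $2\lceil\log_2 2K\rceil+1$.

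### Trees of depth two

**Theorem 3.2.** For every constant $\beta>0$, it is NP-Hard to distinguish solvable families from $\beta$-blind families, on trees consisting of one MIN box above two integrators.

**Proof.** Put $\eta=\beta/18$, and take a Label Cover instance from Fact 2.2 with $s=\eta^3$. We may assume that the common degree $d$ of the vertices of $W$ is at least $|A|/\eta^2$. To arrange this, replace each vertex of $U$ by the same number of twins. The optimum does not change, since twins have the same best label once $W$ is labeled.

Integrator $b\in\{0,1\}$ has a leaf $(b,u,\sigma)$ for each $u\in U$ and $\sigma\in A$. A pattern consists of an edge $u_0w$ and a function $f:B\to\{0,1\}$. Its input is defined as follows.

- All leaves $(b,u_0,\sigma)$ receive $\lambda/h$.
- For every other neighbor $u$ of $w$, leaf $(b,u,\sigma)$ receives $1$ if $f(\pi_{uw}(\sigma))=b$.
- All remaining leaves receive $0$.

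The alphabets have constant size, so the family is built in polynomial time.

**(A) If some labeling satisfies all edges, the family is solvable.**

Give leaf $(b,u,\sigma)$ attenuation $h$ if $\sigma$ is the label of $u$, and attenuation $l$ otherwise. Both integrators receive $\lambda$ from a leaf of $u_0$, so both output at least $\lambda$.

Let $b^*$ be the value of $f$ at the label of $w$. Under integrator $1-b^*$, every other leaf with nonzero input has attenuation $l$. This integrator outputs exactly $\lambda$, and so does the MIN box.

**(B) If at most a fraction $s$ of the edges can be satisfied, the family is $\beta$-blind.**

Fix an assignment. The spread of the output is at most the sum of the spreads of the two integrators. It suffices to bound the average spread of each integrator $b$ by $9\eta$.

Let $\theta_u$ be the largest attenuation of a leaf $(b,u,\sigma)$, and let $\sigma_u$ attain it. For $w\in W$, let $s_w$ be the largest fraction of its neighbors $u$ that share a value of $\pi_{uw}(\sigma_u)$. Label each $u$ with $\sigma_u$ and each $w$ with this most frequent value. This shows that the average of $s_w$ is at most $s$.

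Take a uniformly random pattern. Let $H$ be the set of neighbors $u$ of $w$ with $\theta_u\ge\theta_{u_0}$. Since $u_0$ is a uniform neighbor of $w$, the probability that $|H|<\eta d$ is at most $\eta$.

Fix an edge $u_0w$ with $|H|\ge\eta d$, and put

$$\varphi=\frac1d\,\big|\{u\in H: f(\pi_{uw}(\sigma_u))=b\}\big|.$$

The values of $f$ are independent fair bits. So $\varphi$ has mean at least $\eta/2$ and variance at most $s_w/4$. By Chebyshev's inequality, $\Pr[\varphi<\eta/4]\le4s_w/\eta^2$. Averaged over edges, this event contributes probability at most $4\eta$.

In the remaining case, integrator $b$ has at least $\eta d/4-1$ fixed inputs that are at least $\theta_{u_0}$. Its $|A|$ varying inputs stay in $[0,\theta_{u_0}]$. By Lemma 3.1, its spread is at most $4|A|/(\eta d)\le4\eta$.

The three contributions add up to $9\eta$.

(End of proof.)

## CHAPTER FOUR: APPROXIMATIONS AND REFINEMENT

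### Introduction

We now turn families into tests. The no-instances below defeat every assignment, including those far from the estimates.

### Refinement from good estimates

**Theorem 4.1.** Fix rationals $\varepsilon\in(0,1/2]$ and $e\in[\varepsilon,1-\varepsilon]$. Let the integrators be MAX, or let them be probabilistic sums and let $e=\varepsilon$. Consider instances of AR in which all leaf estimates equal $e$ and any other estimates equal $1$. Fix one of the following settings.

1. The trees have depth three and MIN fan-in $2K$, and $\beta=n^{-K/(K+1)+\delta}$, for constants $K\ge1$ and $\delta>0$.
2. The trees have depth $2\lceil\log_2 2K\rceil+1$ and MIN fan-in two, and $\beta$ is as in setting 1.
3. The trees consist of one MIN box above two integrators, and $\beta$ is a positive constant.

For each of the following properties separately, it is NP-Hard to distinguish good instances from instances with that property.

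(a) Every assignment satisfies at most a fraction $\beta$ of the tests.

(b) Every assignment has error at most $\tau$ on at most a fraction $1/\lceil\varepsilon/\tau\rceil+\beta$ of the tests. Here $\tau\in(0,\varepsilon)$ is any fixed rational.

(c) Every assignment has mean absolute error at least $\varepsilon-\beta$.

**Proof.** Put $l=e-\varepsilon$ and $h=e+\varepsilon$. Chapter Three supplies families that are either solvable or $\beta'$-blind. We can make $\beta'/\beta$ smaller than any prescribed positive constant. In settings 1 and 2, use $\delta/2$ in place of $\delta$ and take $n$ large. In setting 3, use a smaller constant.

For an integer $L\ge2$, take $L$ equally spaced values $\lambda$ from $l$ to $h$. Their spacing is $g=2\varepsilon/(L-1)$. Form the test $(x(\omega,\lambda),\lambda)$ for each pattern $\omega$ and each of these values. A solvable family gives a good instance.

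Suppose that the family is $\beta'$-blind. Fix an assignment $a$ and a tolerance $\tau\ge0$ with $2\tau<g$. If $m\ge2$ tests of a pattern $\omega$ have error at most $\tau$, the two extreme ones give

$$D_a(\omega)\ge(m-1)g-2\tau\ge(m-1)(g-2\tau).$$

Thus $m\le1+D_a(\omega)/(g-2\tau)$, and this also holds for $m\le1$. The fraction of all tests with error at most $\tau$ is therefore at most

$$\frac1L+\frac{\beta'}{L(g-2\tau)}.\tag{3}$$

For (a), take $\tau=0$ and $L=\max(2,\lceil2/\beta\rceil)$, which is $O(n)$. Since $Lg\ge2\varepsilon$, the bound (3) is at most $\beta/2+\beta'/(2\varepsilon)\le\beta$.

For (b), take $L=\lceil\varepsilon/\tau\rceil$. Then $L-1<\varepsilon/\tau$, so $g-2\tau$ is a positive constant. The bound (3) is at most $1/L+\beta$.

For (c), take $L=2$. The two errors of a pattern add up to at least $2\varepsilon-D_a(\omega)$. So the mean error is at least $\varepsilon-\beta'/2$.

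(End of proof.)

The quality of a rational assignment can be computed in polynomial time. An algorithm that beats one of these bounds on all good instances would therefore distinguish the two cases. Taking $K$ of order $1/\delta$ and rescaling $\delta$ gives (R1). Taking $K=1$ gives (R2).

**Remark 4.1.** Repeated tests can be avoided. Add one leaf to the root in Theorem 3.1, or to one integrator in Theorem 3.2. Give it an input in $[0,1]$ that identifies the pattern, and intended attenuation $l$. Solvability is preserved. The new input does not depend on $\lambda$, so Lemma 3.1 applies as before.

**Example 4.1.** Consider MIN/MAX trees with all estimates equal to $0.5$ and correct strengths within $0.01$ of them. The estimates have error at most $0.01$ on every test (Theorem 5.2 below). It is nevertheless NP-Hard to reach error $0.0099$ on 51 percent of the tests.

(End of example.)

### Refinement with probabilistic sum

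For exact satisfaction, probabilistic sum admits a stronger bound. It needs no MIN box and no condition $e=\varepsilon$.

**Theorem 4.2.** Fix $c>0$ and rationals $\varepsilon\in(0,1/2]$ and $e\in[\varepsilon,1-\varepsilon]$. Consider a single probabilistic sum with attenuators only on its $n$ inputs, all estimated at $e$. It is NP-Hard to distinguish good instances from instances in which every assignment satisfies at most a fraction $n^{-c}$ of the tests.

**Proof.** We reduce from 3-Dimensional Matching [Garey and Johnson, 1979]. Let there be $m$ triples, with $m$ large and every element in some triple. Grouping the triples by their first, second or third element gives three partitions. A perfect matching is a set of triples that meets every class of all three partitions exactly once.

Put $l=e-\varepsilon$, $h=e+\varepsilon$ and $R=\lceil2(c+1)\log_2m\rceil$. The leaves are $R$ disjoint copies of the set of triples, so $n=Rm$.

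For $\sigma\in\{1,2,3\}^R$, divide copy $r$ according to partition $\sigma_r$. Call the resulting classes of leaves $B_1,B_2,\dots$. For each integer $z$ with $1\le z\le n2^R$, form a test with input $1/(z+2j)$ on the leaves of $B_j$, and with output

$$1-\prod_j\Big(1-\frac h{z+2j}\Big)\Big(1-\frac l{z+2j}\Big)^{|B_j|-1}.$$

There are $n6^R$ tests, and they can be written down in polynomial time.

(A) Suppose there is a perfect matching. In every copy, give its triples attenuation $h$ and the other triples attenuation $l$. All tests are satisfied.

(B) Suppose there is none, and fix an assignment $a$. Test $(\sigma,z)$ is satisfied exactly when

$$\prod_j\prod_{i\in B_j}(z+2j-a_i)=\prod_j(z+2j-h)(z+2j-l)^{|B_j|-1}.$$

Both sides are monic polynomials of degree $n$ in $z$. Either they are identical or they agree at fewer than $n$ points.

The roots contributed by class $j$ lie in $[-2j,\,1-2j]$, and these intervals are disjoint. If the polynomials are identical, each class therefore contains exactly one leaf with attenuation $h$. In each copy this fails for at least one of the three partitions. So the polynomials are identical for at most $2^R$ choices of $\sigma$.

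The fraction of satisfied tests is thus at most $(2/3)^R+2^{-R}\le2m^{-(c+1)}$. Since $n=O(m\log m)$, this is at most $n^{-c}$ for large $m$.

(End of proof.)

## CHAPTER FIVE: FAST ALGORITHMS

### Introduction

Unless stated otherwise, this chapter concerns MIN/MAX trees of any shape with attenuators on the leaves only. For synthesis this loses nothing, since internal attenuations can be multiplied into the leaves [Valtorta, 1987, Chapter 4]. Theorem 4.1 applies to such trees, so the upper and lower bounds concern the same problem.

### Satisfying tests exactly

Let $[l_i,h_i]\subseteq[0,1]$ be the permitted range of attenuation $i$.

**Algorithm 5.1.** For each leaf $i$, consider the value $l_i$ and all ratios $y/x_i\in[l_i,h_i]$ that come from tests with $x_i>0$. For each such value, form an assignment as follows.

1. Set $a_i$ to that value.
2. For $j\ne i$, set $a_j=l_j$ if the paths from leaves $i$ and $j$ first meet at a MAX box. Set $a_j=h_j$ if they first meet at a MIN box.

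Return the assignment that satisfies the most tests.

**Theorem 5.1.** Algorithm 5.1 runs in polynomial time. If some permitted assignment satisfies $m$ tests, the algorithm satisfies at least $m/n$.

**Proof.** There are polynomially many candidates, and each is evaluated in polynomial time.

Let $a^*$ satisfy $m\ge1$ tests. For each of them, descend from the root, always following an input equal to the output of the current box. This gives a principal path in Valtorta's sense. Some leaf $i$ ends the paths of a set $T$ of at least $m/n$ tests.

Keep $a_i=a_i^*$ and set the other attenuations as in step 2. Side inputs to MAX boxes on the path from $i$ can only decrease. Side inputs to MIN boxes on it can only increase. By induction along the path, all tests in $T$ remain satisfied.

If some test in $T$ has $x_i>0$, then $a_i^*=y/x_i$, and the algorithm tries this assignment. Otherwise $a_i$ does not affect the tests in $T$, and the candidate with $a_i=l_i$ satisfies them.

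(End of proof.)

### Satisfying tests approximately

Let $e_i$ be the estimates. For real $z$, let $a(z)$ be the assignment whose $i$-th attenuation is $e_i+z$, truncated to $[0,1]$.

**Algorithm 5.2.** Put $L=\lceil\varepsilon/\tau\rceil$. Divide $[-\varepsilon,\varepsilon]$ into $L$ equal intervals. Among their midpoints $z$, return the $a(z)$ that has error at most $\tau$ on the most tests.

**Theorem 5.2.** On a good instance, the estimates have error at most $\varepsilon$ on every test. For every $\tau>0$, Algorithm 5.2 reaches error at most $\tau$ on at least a fraction $1/\lceil\varepsilon/\tau\rceil$ of the tests.

**Proof.** Fix a test $(x,y)$. The function $z\mapsto F_{a(z)}(x)$ is nondecreasing and 1-Lipschitz, because this is true at the leaves and is preserved by MIN and MAX.

A correct assignment lies coordinatewise between $a(-\varepsilon)$ and $a(\varepsilon)$. By monotonicity and continuity, $y=F_{a(z^*)}(x)$ for some $z^*\in[-\varepsilon,\varepsilon]$. The error of $a(0)$ is at most $|z^*|\le\varepsilon$.

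Some midpoint lies within $\varepsilon/L\le\tau$ of $z^*$. Every test is thus handled within $\tau$ by one of the $L$ candidates, and one candidate handles at least a fraction $1/L$ of them.

(End of proof.)

**Remark 5.1.** For synthesis, the same fraction is attainable with probabilistic sums, provided that the output line has an attenuator. Set all other attenuations to $1$. If a correct assignment exists, monotonicity shows that each test is satisfied by some output attenuation in $[0,1]$. Trying the midpoints of $\lceil1/(2\tau)\rceil$ equal intervals handles a fraction $1/\lceil1/(2\tau)\rceil$ of the tests within $\tau$. This matches Theorem 4.1(b) with $e=\varepsilon=1/2$.

## CHAPTER SIX: CONCLUSION

### Assessment of results

Unless P = NP, two elementary procedures give essentially the best worst-case guarantees for MIN/MAX trees with leaf attenuations. Tuning a single principal path is optimal, up to a factor $n^\delta$, for the number of tests satisfied exactly. Shifting all estimates by a common amount attains the optimal constant fraction of tests within a fixed tolerance. A polynomial-time method with a substantially better guarantee must rely on further assumptions about the rule base or the tests.

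### Directions for further research

The exponent $1$ is approached by letting the MIN fan-in or the depth be a large constant. For depth three and fan-in two, the results place the exponent between $1/2$ and $1$. For one MIN box above two MAX boxes, Theorem 4.1 excludes only constant fractions. The exact rates in these two cases are not determined here.

For probabilistic sum, the bounds on output error use estimates equal to $\varepsilon$, so that a correct attenuation may be zero. The best attainable error when all estimates are much larger than $\varepsilon$ is also left open.
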